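# When Can Modality Imbalance Be Undone? Exact Criteria for Multimodal Online Federated Learning with Random Flags and Independent Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multimodal online federated learning (MMO-FL), each modality arrives flagged as normal, low-quality or missing. The known regret bound for this setting has terms linear in the horizon $T$. We determine when such terms can be removed, including when no sample is ever clean. We assume convex losses, arbitrary data streams, flags drawn from a known law, and sensors degraded independently by unknown channels.

For fixed channels from a known finite list, the worst-case answer is arithmetic. When all modalities interact in the loss, it reads as follows.

- For boundedly invertible channels, $O(\sqrt T)$ regret is attainable exactly when the clean flag pattern is an integer affine combination of the complete patterns that occur.
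- For channels that alter a reading with probability at most $\rho<1/2$, regret jumps from $O(\sqrt T)$ to $\Omega(T)$ at an explicit threshold $\rho^*$.
- For continuous injective channels on compact spaces, and continuous gradients, sublinear regret is attainable exactly when the integer combination can be formed with every intermediate entry in $\{-1,0,1\}$.

In the first two cases no list is needed on finite alphabets. The same three conditions characterize nonparametric identification of the clean joint law. If channels of the second kind can change in every round, the optimal regret is $\Theta(\sqrt T+T\rho^\kappa)$, where $\kappa$ is a polynomial degree determined by the patterns.

***Index terms:*** Federated Learning, Multimodal Learning, Online Learning, Modality Imbalance, Identifiability.

## I. Introduction

Devices in the Internet of Things observe their surroundings through several sensors at once. Their data arrive continuously and are costly to centralize, which motivates multimodal online federated learning [2]. The sensors are also unreliable. Lost readings cause **quantity imbalance** among modalities, and corrupted readings cause **quality imbalance**.

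Wang et al. [1] studied both effects in a model where each client knows which readings are missing or of low quality. They obtained the regret bound
$$O\big(\sqrt T+T\rho_{\max}+T\gamma_{\max}(N-N_{\min})/N\big),$$
whose second term comes from noise and whose third comes from missing data. They then proposed a prototype-based rebalancing method and evaluated it experimentally. This leaves open when any rebalancing method can remove the linear terms.

If clean and complete samples occur at random, one can train on those alone. If the noise is known and invertible, one can invert it. The difficult case has unknown noise and no clean samples, and we show that it is often solvable. The reason is that the noise operators of different sensors commute, so additive relations among flag patterns become identities among distributions.

Throughout, losses are convex, flags are random with a known law, and sensors are degraded independently. The contributions are as follows.

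1. We reduce learning with unknown noise to finding gradient estimates that are unbiased under two candidate channels at once. The resulting federated algorithm handles adversarial streams. With $J$ candidates and bounded estimates, its regret is $O(\sqrt{T\log(2J)})$ (Theorem 1).
2. For fixed channels from a known finite list, we give necessary and sufficient conditions for worst-case sublinear regret. They cover boundedly invertible noise, noise of bounded level and, under compactness and continuity assumptions, injective noise (Theorems 2–4). The same conditions characterize identification of the clean law, with no list and no rank assumption on that law.
3. For noise of bounded level that changes arbitrarily over time, we find the optimal regret up to constants that do not depend on the level or the horizon (Theorem 5).

These results are information-theoretic. The constants can grow rapidly with the number of modalities, and the algorithm handles $J^2$ pairs of candidates per round.

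Section II reviews earlier work. Sections III and IV give the model and the workflow. Section V states the results, Section VI presents the algorithm, Section VII works out examples, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

### A. Multimodal Online Federated Learning

MMO-FL was introduced in [2] for missing modalities and extended to low-quality modalities in [1]. Both papers rebalance with class prototypes. Mai et al. [3] treat missing and noisy modalities in a single trained architecture. We keep the flags and the convexity assumption of [1]. We replace its bound on gradient perturbations by a model of the sensor, which makes it possible to ask whether the perturbation can be undone.

### B. Learning from Missing and Noisy Data

A known invertible channel can be removed by applying its inverse to the loss [4]. Cesa-Bianchi et al. [5] handle unknown zero-mean noise online by querying several independent copies of each example. For missing covariates, there are guarantees for least squares [6] and logistic regression [7]. Genans and Scornet [8] cancel leading bias terms by Richardson extrapolation in the missingness rate, and the upper bound of Theorem 5 applies the same idea to flag patterns. In our setting each example is seen once, and the unknown noise may depend on the signal and the label.

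### C. Identification with Unknown Noise

Nonparametric identification of latent variables usually relies on instruments or rank conditions [9], [10]. Our two-modality example is related to recovering one block of a low-rank matrix from the other three [11]. Linear relations among observed regimes also identify unseen interventions in factorized density models [12]. Integer affine hulls and vanishing polynomials of Boolean sets appear in [13] and [14]. To our knowledge, the criteria below have not been obtained for unknown channels.

Our pair estimates are inspired by double robustness [15]. Their aggregation draws on pairwise testing [16], antisymmetric games [17] and exponential weights [18].

## III. System Model

Table I lists the main notation.

**Table I: Key Notations**

| Symbol | Meaning |
|---|---|
| $K,M,C,T$ | Numbers of clients, modalities, classes and rounds |
| $\Theta,R,L$ | Model, radius of the model set, gradient bound |
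| $\mathcal U$ | Groups of modalities that interact in the loss |
| $s,\pi$ | Flag pattern and its law |
| $\mathcal S_U$ | Complete patterns that occur on group $U$ |
| $W=(W_1,\dots,W_M)$ | Channel |

In round $t$, client $k$ has a clean sample $(x_k^t,y_k^t)$, where $x=(x^1,\dots,x^M)\in\prod_m\mathcal X_m$ and $y$ is one of $C$ labels. Samples may be chosen adversarially from the past. The model ranges over a compact convex set $\mathcal K\subset\mathbb R^d$ that contains $0$ and lies in the ball of radius $R$. Define
$$F_t(\Theta)=\frac1K\sum_{k}\ell(\Theta;x_k^t,y_k^t),\qquad \mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^TF_t(\Theta^t)-\min_{\Theta\in\mathcal K}\sum_{t=1}^TF_t(\Theta)\Big].$$
The bounds in [1] are written with degraded data inside the loss. We score on clean data, because this is the objective that rebalancing tries to restore.

**Assumption 1.** The loss is convex and differentiable in $\Theta$. For a known family $\mathcal U$ of nonempty groups of modalities,
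$$\nabla\ell(\Theta;x,y)=\sum_{U\in\mathcal U}g_U(\Theta;x^U,y),\qquad \sum_{U\in\mathcal U}\sup\|g_U\|\le L .$$

A general fusion rule has the single group $\{1,\dots,M\}$. Linear fusion with squared loss needs only pairs.

**Assumption 2.** Given the past and the current clean samples, the clients draw independent patterns $s\in\{0,1,*\}^M$ from a known law $\pi$. Here $0$ means normal, $1$ low-quality and $*$ missing.

**Assumption 3.** Given also the patterns, each low-quality reading $x^m$ is replaced by an independent draw from a Markov kernel $W_m(x^m,y,\cdot)$. The *channel* $W$ is unknown and may depend on the client and the round. All channels are chosen before round 1.

A client's channel is *fixed* if it does not depend on the round.

## IV. The Workflow of MMO-FL with Unknown Sensor Noise

Starting from $\Theta^1=0$, each round has four steps.

1) **Client - Data Collection.** The client observes the pattern $s$, the label $y$, and the possibly degraded readings $\tilde x^m$ with $s_m\ne *$.

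2) **Client - Gradient Rebalancing.** It computes a substitute $\hat G_k^t$ for the clean gradient $G_k^t=\nabla\ell(\Theta^t;x_k^t,y_k^t)$.

3) **Client - Upload.** It sends $\hat G_k^t$ to the server.

4) **Server - Global Model Update.** With $\hat G^t=\frac1K\sum_k\hat G_k^t$, the server broadcasts the projection $\Theta^{t+1}$ of $\Theta^t-\eta\hat G^t$ onto $\mathcal K$.

If the uploads have norm at most $B$ and $\eta=R/(B\sqrt T)$, the standard analysis of online gradient descent [19] gives
$$\sum_t\langle\hat G^t,\Theta^t-\Theta\rangle\le BR\sqrt T\qquad\text{for all }\Theta\in\mathcal K.\tag{1}$$
The remaining task is to control the error accumulated in step 2.

## V. Theoretical Analysis

We first give the reduction to pairs of channels. We then treat three classes of noise, and finally noise that changes in every round.

For $s\in\{0,1\}^U$, let $\pi_U(s)$ be the probability that the pattern restricted to $U$ equals $s$. Put
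$$\mathcal S_U=\{s\in\{0,1\}^U:\pi_U(s)>0\}.$$
Quantity imbalance decides which patterns contribute to $\mathcal S_U$, and quality imbalance decides where they lie in the cube.

Each $W_m$ acts on functions by averaging over its output in coordinate $m$. Kernels of different modalities commute by Fubini's theorem, and we write $W^s=\prod_mW_m^{s_m}$.

A class of channels is *identifying* if the law of one observation determines the clean law of $(x^U,y)$ for every $U\in\mathcal U$, over all clean laws and all channels in the class.

A class *forces regret* $\gamma T$, where $\gamma>0$, if there are feature spaces, a loss with $L=R=1$, and two environments with the following properties.

- Each environment has i.i.d. clean samples and one fixed channel from the class.
- The observations have the same law in both, but some $(x^U,y)$ does not.
- Every algorithm, even a centralized and randomized one, has $\mathrm{Reg}_T\ge\gamma T$ in one of them.

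### A. MMO-FL with pair estimates

Let $\mathbb E_t$ denote expectation given the past and the clean samples of round $t$.

**Theorem 1.** *Under Assumptions 1–3, suppose that in each round each client can compute vectors $G_{ij}=G_{ji}$, $1\le i,j\le J$, of norm at most $B$. Suppose each client $k$ has an unknown deterministic index $j^*$ with $\|\mathbb E_tG_{ij^*}-G_k^t\|\le\delta$ for all $i$ and $t$. Then Algorithm 1 achieves*
$$\mathrm{Reg}_T\le BR\big(7\sqrt T+12\sqrt{T\ln J}\big)+10R\delta T .$$

*Proof.* See Appendix A.

No single estimate has to work for all candidates, which motivates the next definition. A class is *$\Lambda$-stable* if, for each $U\in\mathcal U$ and any two of its channels $W,W'$, there are linear operators $H_s$ with
$$\sum_{s\in\mathcal S_U}W^sH_s=\sum_{s\in\mathcal S_U}W'^{\,s}H_s=I,\qquad\|H_s\|\le\Lambda\pi_U(s).\tag{2}$$
The operators act on bounded measurable $\mathbb C^d$-valued functions of $(x^U,y)$, for any $d$, with the supremum of the Euclidean norm. We measure the distance between channels by $\max_m\sup_{x,y}\|W_m(x,y,\cdot)-W_m'(x,y,\cdot)\|_1$.

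**Corollary 1.** *Under Assumptions 1–3, a $\Lambda$-stable class has the following properties.*

*(a) It is identifying. The total variation distance between two clean laws of $(x^U,y)$ is at most $\Lambda$ times that between the laws of their observations, even if their channels differ.*

*(b) Given a list of $J$ channel sequences from the class, suppose each client's sequence stays within distance $\varepsilon$ of one of them. Then*
$$\mathrm{Reg}_T\le\Lambda LR\big(7\sqrt T+12\sqrt{T\ln J}+10M\varepsilon T\big).$$

*(c) Suppose $|\mathcal X_m|\le n$ for all $m$, and each client's channel stays in the class and changes fewer than $S$ times, with $S$ known. Then no list is needed, and*
$$\mathrm{Reg}_T=O\big(\Lambda LR\,n\sqrt{SMC\,T\ln(3MT)}\big).$$

*Proof.* See Appendix A.

### B. MMO-FL with boundedly invertible noise

For $\Gamma\ge1$, a channel is *$\Gamma$-invertible* if each $W_m$ has outputs in $\mathcal X_m$ and has an inverse that is a signed kernel of norm at most $\Gamma$. On a finite alphabet, every invertible confusion matrix qualifies for some $\Gamma$.

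Let $\mathcal L_U$ be the subgroup of $\mathbb Z^U\times\mathbb Z$ generated by the vectors $(s,1)$, $s\in\mathcal S_U$. The condition $(0,1)\in\mathcal L_U$ says that the clean pattern is an integer affine combination of patterns that occur.

**Theorem 2.** *Under Assumptions 1–3, if $(0,1)\in\mathcal L_U$ for every $U\in\mathcal U$, then the $\Gamma$-invertible channels are $\Lambda$-stable, with $\Lambda$ depending only on $\pi,\mathcal U,\Gamma$. Otherwise they force regret $\Omega(T)$.*

*Proof.* See Appendices B and C.

The constant does not depend on the feature spaces or the data. The channel itself need not be identifiable.

### C. MMO-FL with noise of bounded level

A channel has *level* $\rho=(\rho_1,\dots,\rho_M)\in(0,1/2)^M$ if $W_m=(1-\rho_m)I+\rho_mN_m$ for arbitrary Markov kernels $N_m$ with outputs in $\mathcal X_m$. Put
$$\vartheta_m=2\arcsin\frac{\rho_m}{1-\rho_m}\in(0,\pi).$$
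A *resonance* of $U$ is a vector $\omega\in\mathbb R^U$, together with a complex number $\zeta\ne1$ of modulus one, such that
$$e^{i\langle\omega,s\rangle}=\zeta\qquad\text{for all }s\in\mathcal S_U .$$

**Theorem 3.** *Under Assumptions 1–3, suppose no $U\in\mathcal U$ has a resonance with $|\omega_m|\le\vartheta_m$ for all $m\in U$. Then the channels of level $\rho$ are $\Lambda$-stable, with $\Lambda$ depending only on $\pi,\mathcal U,\rho$. If such a resonance exists, they force regret $|1-\zeta|T/4$.*

*When all $\rho_m$ equal a common value $\rho$, the first case holds exactly for*
$$\rho<\rho^*:=\frac{\sin(\omega^*/2)}{1+\sin(\omega^*/2)},$$
*where $\omega^*$ is the infimum of $\|\omega\|_\infty$ over all resonances of all groups, capped at $\pi$.*

*Proof.* See Appendices B and C.

For fixed channels from a finite list, the regret is therefore $O(\sqrt T)$ below the threshold and can be linear from the threshold onward. For $\rho>\rho^*$, the lower bound already holds on finite alphabets.

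### D. MMO-FL with injective noise

Smoothing noise has no bounded inverse. To cover it, let each $\mathcal X_m$ be a compact metric space, and let the outputs lie in a Polish space. Call a channel *injective* if, for each $m$ and $y$, the kernel maps bounded continuous functions to continuous functions and is one-to-one on finite signed measures. Additive Gaussian noise on bounded features is an example.

Let $\mathcal C_U$ be the smallest subset of the cube $\{-1,0,1\}^U\times\{-1,0,1\}$ that

- contains $0$ and every $(s,1)$ with $s\in\mathcal S_U$,
- is closed under negation, and
- contains the sum of two of its elements whenever that sum lies in the cube.

**Theorem 4.** *Under Assumptions 1–3, if $(0,1)\in\mathcal C_U$ for every $U\in\mathcal U$, then the injective channels are identifying. If in addition each $g_U$ is jointly continuous and each client has a fixed injective channel from a known finite list, then $\mathrm{Reg}_T=o(T)$ is attainable uniformly over data streams. If $(0,1)\notin\mathcal C_U$ for some $U$, the injective channels force regret $T/3$, with a continuous gradient.*

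*Proof.* See Appendix D.

Since $\mathcal C_U\subset\mathcal L_U$, this condition implies that of Theorem 2, which in turn excludes every resonance. Section VII shows that the conditions of Theorems 2–4 are distinct.

### E. MMO-FL with arbitrarily changing noise

Write $s^A=\prod_{m\in A}s_m$ and $\rho^A=\prod_{m\in A}\rho_m$. A *certificate* for $U$ is a polynomial $p(s)=\sum_{A\subset U}c_As^A$ with $p(0)=1$ that vanishes on $\mathcal S_U$. Its *weight* is $\min\{\rho^A:c_A\ne0\}$.

Let $\Phi$ be the largest weight of a certificate for any group, and let $\Phi=0$ if there is none. For equal levels, $\Phi=\rho^\kappa$, where $\kappa$ is the least degree of a certificate.

**Theorem 5.** *Under Assumptions 1–3, let the channels have level $\rho$ and change arbitrarily between rounds. There are $c_1,c_2>0$, depending only on $\pi$ and $\mathcal U$, such that some algorithm achieves*
$$\mathrm{Reg}_T\le c_1LR(\sqrt T+T\Phi).$$
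*For a loss with binary features and $L=R=1$, every algorithm has worst-case regret at least $c_2(\sqrt T+T\Phi)$.*

*Proof.* See Appendix E.

A term of first order in the noise level is thus avoidable exactly when $\kappa\ge2$. Sublinear regret, however, now requires every group to be clean with positive probability.

The theorem also shows that the dependence on $n$ in Corollary 1(c) cannot be dropped in general. On the alphabet $\{\pm1\}\times\{1,\dots,T\}$, a fixed channel can read the round number from its input and imitate a changing one.

## VI. Pairwise Rebalancing Algorithm

Each client keeps a weight $q_j$ and a direction $u_j$ for every candidate $j$. The direction tracks the error that the uploads have accumulated according to that candidate. The weights are adjusted so that the true candidate cannot find a large error.

For $v\in\mathbb R^d$, write $[v]_t=(v,\langle v,\Theta^t\rangle/R)\in\mathbb R^{d+1}$. Put $B_1=\sqrt2B$ and $\beta=B_1^{-1}\sqrt{\ln J/(8T)}$.

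**Algorithm 1 (at each client).** Initialize $q_j=1/J$ and $u_j=0\in\mathbb R^{d+1}$. In round $t$:

1. Compute $Z_{ij}=[G_{ij}]_t$ for all $i,j$.
2. Upload $\hat G=\sum_jq_jG_{jj}$. Put $\hat Z=[\hat G]_t$ and $\bar u=\sum_jq_ju_j$.
3. Score each candidate by
$$r_j=\sum_iq_i\langle Z_{ij},u_j-u_i\rangle+\langle Z_{jj},\bar u\rangle-\langle\hat Z,u_j\rangle .\tag{3}$$
4. Multiply each $q_j$ by $e^{\beta r_j}$ and normalize.
5. Replace $u_j$ by the projection of $u_j+(Z_{jj}-\hat Z)/(2B_1\sqrt T)$ onto the unit ball.

The server proceeds as in Section IV. The weights, directions and raw data remain at the client.

## VII. Examples

### A. Two modalities

Let both modalities interact, and suppose exactly one is degraded in each sample, so that $\mathcal S=\{10,01\}$. Every small nonzero $\omega=(\epsilon,\epsilon)$ is a resonance. Hence $\rho^*=0$, and $\kappa=1$.

Now add the pattern $11$. The sum $\big((10,1)-(11,1)\big)+(01,1)=(00,1)$ stays in the cube, so the conditions of Theorems 2–4 all hold. For invertible channels, (2) is solved by
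$$H_{10}=W_1^{-1},\qquad H_{01}=(W_2')^{-1},\qquad H_{11}=-W_1^{-1}(W_2')^{-1}.$$
The samples in which both sensors are degraded are what make learning possible.

For linear fusion with squared loss, this test is applied to each pair of modalities. A pair must appear either as $00$ or as all of $10$, $01$ and $11$. No sample needs more than two modalities present.

### B. Interchangeable sensors

Let all modalities interact. Let $\mathcal S$ consist of all patterns whose number of degraded modalities lies in a nonempty set $\mathcal N\subset\{1,\dots,M\}$. If $|\mathcal N|=1$, then $\rho^*=0$ as above.

Otherwise let $j=\min\mathcal N$, and let $g$ be the greatest common divisor of the differences in $\mathcal N$. Comparing patterns of weight $j$ shows that all coordinates of a resonance agree modulo $2\pi$. Comparing different weights shows that their common value is a multiple of $2\pi/g$. Hence
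$$\rho^*=\frac12\quad\text{if }g\mid j,\qquad\qquad\rho^*=\frac{\sin(\pi/g)}{1+\sin(\pi/g)}\quad\text{otherwise}.$$
For seven sensors that degrade either singly or all together, $\rho^*=1/3$.

In every case $\kappa=|\mathcal N|$. The multilinear form of $\prod_{l\in\mathcal N}(1-\sum_ms_m/l)$ is a certificate. Conversely, symmetrization [20] turns any certificate into a nonzero univariate polynomial of no greater degree that vanishes on $\mathcal N$. The case $\mathcal N=\{1,\dots,M\}$ is the Alon–Füredi bound [14].

### C. Invertible and injective noise differ

Take nine indices, five called positive and four negative. Use one sensor for each nonempty set of indices with equally many of each type, and let all sensors interact. Let pattern $s_i$ degrade the sensors that contain $i$, and put $\hat s_i=(s_i,1)$. The sum of the positive $\hat s_i$ minus the sum of the negative ones is $(0,1)$, so the condition of Theorem 2 holds.

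However, $\mathcal C=\{0,\pm\hat s_i,\hat s_i-\hat s_j\}$. If a sum of two such vectors is not again of this form, then after cancellation it has two terms of one sign and at most two of the other. Some sensor contains the indices of the former and avoids those of the latter, which produces an entry $\pm2$. Thus $(0,1)\notin\mathcal C$, and injective noise forces linear regret.

## VIII. Conclusion

With random flags and independent sensor noise, fixed modality imbalance can be undone without any clean sample, provided the flag patterns satisfy an arithmetic condition. We found the exact worst-case condition for three classes of noise, and the optimal regret when noise of bounded level changes freely. Efficient algorithms, the optimal size of $\Lambda$, and flags that depend on the data remain open. Graded quality flags are another open case, since two channels of the same sensor need not commute.

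## Appendix A: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix a client, abbreviate $j^*$ to $*$, and put $Z^t=[G_k^t]_t$. The map $[\cdot]_t$ is linear, is determined by the past, and has norm at most $\sqrt2$. Hence $\|Z_{ij}^t\|\le B_1$ and $\|\mathbb E_tZ_{i*}^t-Z^t\|\le\delta_1:=\sqrt2\delta$.

Average (3) with the weights $q_j$. The first term vanishes because $Z_{ij}=Z_{ji}$, and the other two cancel. So $\sum_jq_jr_j=0$.

Since $|r_j|\le4B_1$, Hoeffding's lemma gives $\sum_jq_je^{\beta r_j}\le e^{8\beta^2B_1^2}$. The final weight of candidate $*$ is at most one, so
$$\sum_tr_*^t\le\frac{\ln J}{\beta}+8\beta B_1^2T=4\sqrt2B_1\sqrt{T\ln J}.\tag{4}$$
For $J=1$ the scores are zero and the same bound holds.

Applying (1) to the updates of $u_*$ in the unit ball gives
$$\Big\|\sum_t(Z_{**}^t-\hat Z^t)\Big\|\le\sum_t\langle Z_{**}^t-\hat Z^t,u_*^t\rangle+2B_1\sqrt T.\tag{5}$$
By (3),
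$$\langle Z_{**}-\hat Z,u_*\rangle=r_*+\sum_iq_i\langle Z_{**}-Z_{i*},u_*-u_i\rangle .$$
The weights and directions are determined by the past, so the last sum has conditional expectation at most $4\delta_1$.

Orthogonality of martingale differences gives $\mathbb E\|\sum_t(Z^t-Z_{**}^t)\|\le B_1\sqrt T+\delta_1T$. Together with (4) and (5), this yields
$$\mathbb E\Big\|\sum_t(Z^t-\hat Z^t)\Big\|\le B_1\big(3\sqrt T+4\sqrt{2T\ln J}\big)+5\delta_1T.\tag{6}$$

For every $\Theta\in\mathcal K$,
$$\sum_t\langle G_k^t-\hat G_k^t,\Theta^t-\Theta\rangle=\Big\langle\sum_t(Z^t-\hat Z^t),(-\Theta,R)\Big\rangle,$$
and $\|(-\Theta,R)\|\le\sqrt2R$. By convexity and averaging over clients, the regret is at most the bound (1) plus $\sqrt2R$ times the bound (6). ∎

**Corollary 1.** Given $W,W'$ and a real vector-valued function $f$ of $(x^U,y)$, consider the statistic
$$\operatorname{Re}(H_sf)(\tilde x^U,y)/\pi_U(s),\tag{7}$$
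where $s$ is the pattern on $U$. Set it to zero if a modality in $U$ is missing. Its norm is at most $\Lambda\sup\|f\|$. By (2), its mean given the clean sample is $f(x^U,y)$ under both channels. Taking scalar $f$ with $|f|\le1$ proves (a).

For (b) and $i\le j$, apply (7) to the current channels of candidates $i$ and $j$, with $f=g_U(\Theta^t;\cdot)$. Let $G_{ij}=G_{ji}$ be the sum over $U$, so that $B=\Lambda L$. Moving a channel by $\varepsilon$ moves $W^s$ by at most $M\varepsilon$ in operator norm, and $\sum_s\|H_s\|\le\Lambda$. So Theorem 1 applies with $\delta=M\varepsilon\Lambda L$.

For (c), the class lies in the unit ball of a normed space of dimension at most $MCn^2$. It therefore contains a $1/(MT)$-net of size at most $(3MT)^{MCn^2}$. List all net-valued sequences with fewer than $S$ changes. Then $\ln J\le S(\ln T+MCn^2\ln(3MT))$, and (b) applies. ∎

## Appendix B: Stability in Theorems 2 and 3

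Fix $U$ and drop it from the notation. Put $V_m=W_m(W_m')^{-1}$. These operators commute, and $V^s=W^s(W'^{\,s})^{-1}$. We look for functions $h_s$ of $\lambda\in\mathbb C^U$ with
$$\sum_sh_s(\lambda)=\sum_s\lambda^sh_s(\lambda)=1,\qquad\text{where }\lambda^s=\prod_m\lambda_m^{s_m}.\tag{8}$$
If $V$ can be substituted for $\lambda$, then $H_s=(W'^{\,s})^{-1}h_s(V)$ satisfies the identities in (2).

**An algebraic step.** Suppose $(0,k)\in\mathcal L$ for some $k\ge1$. Thus there are integers $n_s$ with $\sum n_ss=0$ and $\sum n_s=k$.

Work in any commutative ring of functions in which the $\lambda_m$ are units. Fix $s_0\in\mathcal S$, put $\mu=\lambda^{s_0}$, and let $\mathcal I$ be the ideal generated by all $\lambda^s-\mu$. Then
$$\mu^k\equiv\prod_s(\lambda^s)^{n_s}=1\pmod{\mathcal I}.\tag{9}$$
To solve (8), it suffices to show that $\mu\equiv1$. Indeed, write $1-\mu=\sum_{s\ne s_0}h_s(\lambda^s-\mu)$ and set $h_{s_0}=1-\sum_{s\ne s_0}h_s$.

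**Theorem 2.** Here $k=1$, so (8) has a solution in Laurent polynomials that depends only on $\mathcal S$. Since $\|V_m^{\pm1}\|\le\Gamma$ and $\|(W'^{\,s})^{-1}\|\le\Gamma^M$, the norms $\|H_s\|$ are bounded in terms of $\mathcal S$ and $\Gamma$. ∎

**Theorem 3.** *Step 1: solving (8).* The set $\mathcal S$ is nonempty, since otherwise $(\omega,\zeta)=(0,-1)$ is a resonance. Its real affine hull contains $0$. Otherwise some $v$ has $\langle v,s\rangle=1$ on $\mathcal S$, and small nonzero multiples of $v$ are resonances. The affine coefficients can be taken rational, so $(0,k)\in\mathcal L$ for some $k\ge1$.

Every resonance then has $\zeta^k=1$, so the resonant vectors $\omega$ form a closed set. This set misses the compact box $\{|\omega_m|\le\vartheta_m\}$. Hence it misses a larger open box $\{|\omega_m|<\vartheta_m'\}$ with $\vartheta_m<\vartheta_m'<\pi$. Use the ring of holomorphic functions on
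$$\mathcal D=\prod_m\{\lambda_m\ne0:|\arg\lambda_m|<\vartheta_m'\}.$$

Put $\psi=1+\mu+\dots+\mu^{k-1}$. At a common zero of $\psi$ and all $\lambda^s-\mu$, the number $\mu$ would be a $k$-th root of unity other than $1$. Then $\omega=\arg\lambda$ would be a resonance. So there is no common zero in $\mathcal D$.

A product of planar domains is a domain of holomorphy. On such a domain, finitely many holomorphic functions without a common zero generate the unit ideal (Cartan; see [21, Ch. VII]). Thus $a\psi\equiv1\pmod{\mathcal I}$ for some holomorphic $a$. By (9),
$$\mu-1\equiv a\psi(\mu-1)=a(\mu^k-1)\equiv0 .$$
This gives a holomorphic solution of (8) that depends only on $\mathcal S$ and $\rho$.

*Step 2: locating the spectrum.* Put $r=\rho_m/(1-\rho_m)<1$. For $z\in\mathbb C$,
$$zW_m'-W_m=(1-\rho_m)\big[(z-1)I+r(zN_m'-N_m)\big].$$
Outside $\Omega_m=\{z:|1-z|\le r(1+|z|)\}$, a Neumann series therefore gives
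$$\|(z-V_m)^{-1}\|=\|W_m'(zW_m'-W_m)^{-1}\|\le\frac{2}{|1-z|-r(1+|z|)}.\tag{10}$$
The set $\Omega_m$ is compact and excludes $0$. For $z=te^{i\alpha}$,
$$|1-z|^2=(1+t)^2\sin^2(\alpha/2)+(1-t)^2\cos^2(\alpha/2).$$
Hence $|\arg z|\le2\arcsin r=\vartheta_m$ on $\Omega_m$.

*Step 3: substituting $V$.* Surround $\Omega_m$ by the boundary of an annular sector inside the $m$-th factor of $\mathcal D$. For holomorphic $h$, define
$$h(V)=(2\pi i)^{-|U|}\oint\!\cdots\!\oint h(\lambda)\prod_m(\lambda_m-V_m)^{-1}\,d\lambda .$$
This map is linear and sends $1$ to $I$. By Cauchy's theorem it sends $\lambda_mh$ to $V_mh(V)$, so it preserves (8).

The contours and the $h_s$ do not depend on the channels, so (10) bounds $\|h_s(V)\|$ uniformly. Finally, $\|(W_m')^{-1}\|\le(1-2\rho_m)^{-1}$. This proves stability.

*Equal levels.* The inequality $\rho<\rho^*$ is equivalent to $\vartheta<\omega^*$. If $\vartheta>\omega^*$, a resonance lies in the box. If $\vartheta=\omega^*$, then $0<\omega^*<\pi$. The argument of Step 1 then shows that each group's resonances form a closed set, so the infimum is attained. ∎

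## Appendix C: Lower Bounds in Theorems 2 and 3

All our linear lower bounds use one observation. Take $y\in\{\pm1\}$, $\Theta\in[-1,1]$ and $\ell=1-\Theta yf(x^U)$ with $|f|\le1$. Suppose two i.i.d. environments give the same law of observations, while $\mathbb E[yf]$ equals $\gamma$ in one and $-\gamma$ in the other.

Then $\Theta^t$ has the same law in both, and the learner's two expected losses average to $1$ per round. In each environment a fixed model has expected loss $1-|\gamma|$. So one of the two regrets is at least $|\gamma|T$.

**Lemma 1.** *Let $(\omega,\zeta)$ be a resonance of $U$. Let $\mathbb G$ be the unit circle or the group of $n$-th roots of unity, $n\ge3$. For $m\in U$, let $\xi_m\in\mathbb G$ be independent with means $a_m=t_me^{i\omega_m/2}$, where $t_m>0$. Then the two channels $x^m\mapsto\xi_mx^m$ and $x^m\mapsto\bar\xi_mx^m$ force regret $|1-\zeta|T/4$.*

*Proof.* Make the modalities outside $U$ constant. Let the others be independent and uniform on $\mathbb G$, and put $\chi(x)=\prod_{m\in U}x^m$.

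Write $\zeta=e^{i\varphi}$, $b=ie^{-i\varphi/2}$ and $b'=ie^{i\varphi/2}$. The first environment uses the first channel and $\mathbb E[y\mid x]=\operatorname{Re}(b\bar\chi(x))$. The second uses the second channel and $b'$.

In both, the observed readings are uniform and independent of the multipliers. If a modality in $U$ is missing, the label is a fair coin given the readings. Under a pattern $s\in\mathcal S_U$, its conditional means in the two environments are
$$\operatorname{Re}\big(b\,a^s\bar\chi(\tilde x)\big)\qquad\text{and}\qquad\operatorname{Re}\big(b'\bar a^s\bar\chi(\tilde x)\big).$$
These agree, because $ba^s/(b'\bar a^s)=e^{-i\varphi}e^{i\langle\omega,s\rangle}=1$.

Take $f=\operatorname{Re}\chi$. Since $\mathbb E\chi^2=0$, the two values of $\mathbb E[yf]$ are $\pm\frac12\sin(\varphi/2)$. Their modulus is $|1-\zeta|/4$. ∎

**Theorem 2.** Suppose $(0,1)\notin\mathcal L_U$. The quotient by $\mathcal L_U$ is a finitely generated abelian group, so it has a character of finite order that is nontrivial at $(0,1)$. Writing this character as $(v,l)\mapsto e^{i\langle\omega,v\rangle}\zeta^{-l}$ gives a resonance. Apply Lemma 1 with the constants $\xi_m=e^{i\omega_m/2}$. These channels are $1$-invertible. ∎

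**Theorem 3.** Given a resonance in the box, put $a_m=(1-\rho_m)\cos(\omega_m/2)e^{i\omega_m/2}$. Then
$$|a_m-(1-\rho_m)|=(1-\rho_m)|\sin(\omega_m/2)|\le\rho_m .$$
So $a_m=(1-\rho_m)+\rho_mz_m$ with $|z_m|\le1$, and $z_m$ is the mean of a law on the circle. Let $\xi_m$ follow that law with probability $\rho_m$, and equal $1$ otherwise. Both channels of Lemma 1 then have level $\rho$.

If $|\omega_m|<\vartheta_m$ for all $m$, then $|z_m|<1$, and the $n$-th roots of unity suffice for large $n$. ∎

## Appendix D: Proof of Theorem 4

Fix $U$ and drop it from the notation.

### 1) Identification

Let $W,W'$ be injective. Let $\mu_0,\mu_1$ be finite signed measures of $(x^U,y)$ with $\mu_0W^s=\mu_1W'^{\,s}$ for all $s\in\mathcal S$. We show that $(0,1)\in\mathcal C$ implies $\mu_0=\mu_1$.

Each kernel is also one-to-one on signed measures on the product space. To see this, fix the label, restrict the other coordinates to a measurable set, and apply injectivity in the remaining coordinate.

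For $v\in\{-1,0,1\}^U$, let $W^{[v]}$ apply $W_m$ where $v_m=1$ and $W_m'$ where $v_m=-1$. We claim that every $(v,l)\in\mathcal C$ satisfies
$$\mu_aW^{[v]}=\mu_{a+l}W^{[-v]}\qquad\text{whenever }a,a+l\in\{0,1\}.\tag{11}$$
This holds for the generators and is preserved by negation.

Suppose it holds for $(v,l)$ and $(v',l')$, and their sum lies in the cube. Then $v=p+w$ and $v'=p'-w$, where $p,p',w$ have disjoint supports. If $a$ and $a+l+l'$ lie in $\{0,1\}$, so does one of $a+l$ and $a+l'$, say the first. Applying $W^{[p']}$ to the first relation and $W^{[-p]}$ to the second gives
$$\mu_aW^{[p+w+p']}=\mu_{a+l}W^{[-p-w+p']}=\mu_{a+l+l'}W^{[-p+w-p']}.$$
Cancelling the injective factor $W^{[w]}$ proves (11) for the sum. At $(0,1)$, relation (11) reads $\mu_0=\mu_1$.

### 2) Sublinear regret

Consider the linear space of pairs
$$\Big(\sum_sW^s\phi_s,\ \sum_sW'^{\,s}\phi_s\Big),$$
where each $\phi_s$ is a finite sum of products of bounded continuous functions of single coordinates and of the label. These are pairs of continuous functions on a compact space.

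A continuous linear functional that annihilates this space is a pair of signed measures $(\mu_0,-\mu_1)$ as in part 1. Hence it annihilates $(f,f)$ for every continuous $f$. By the Hahn–Banach theorem, $(f,f)$ lies in the uniform closure of the space. Using $\phi_s$ in place of $H_sf$ in (7) gives a bounded estimate of $f$ with arbitrarily small bias under both channels.

Fix $\delta>0$. By uniform continuity, $\mathcal K$ has a finite subset whose gradient functions approximate all others uniformly within $\delta/2$. Apply the construction to each point of that subset, each group, each gradient coordinate and each pair of candidates, with total bias at most $\delta/2$.

This gives the estimates of Theorem 1 with bias $\delta$ and a finite bound $B(\delta)$ independent of $T$. Letting $\delta$ tend to zero slowly with $T$ gives regret $o(T)$.

### 3) Lower bound

Suppose $(0,1)\notin\mathcal C$.

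*Step 1: a consistent array.* For each $m\in U$ we build a countable set $I_m$ of symbols. It consists of a root $o_m$ and disjoint pairs, each with a *tail* and a *head*. Heads have height $1$, and all other symbols have height $0$.

Call two points $(z,a)$ and $(z',a')$ of $\prod_mI_m\times\{0,1\}$ *linked* if

- for each $m$, the symbols $z_m$ and $z_m'$ are equal or form a pair, and
- $(\operatorname{height}(z')-\operatorname{height}(z),\,a'-a)\in\mathcal C$.

This is an equivalence relation. Transitivity holds because a sum of two consecutive differences is again a difference of $0/1$ vectors, and so lies in the cube.

We construct a function $\Psi$ that is constant on the equivalence classes. Start with the roots only, and put $\Psi(o,0)=1$ and $\Psi(o,1)=-1$. These two points are not linked, since $(0,1)\notin\mathcal C$.

At stage $n\ge1$, choose a modality $m$, an existing symbol $f\in I_m$, and a role, tail or head. Add a new pair $\{f',e\}$ in which $f'$ has that role. For all existing values of the other arguments, put
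$$\Psi(f',\cdot)=\Psi(f,\cdot).\tag{12}$$
Two linked points with symbol $f'$ correspond to two linked points with symbol $f$, so they receive the same value. Extend $\Psi$ to points with symbol $e$ by constancy on classes, using $0$ on classes that contain no point with symbol $f'$. No new point is linked to an old one, so $\Psi$ remains constant on classes.

Schedule the stages so that every choice of modality, symbol and role occurs infinitely often.

*Step 2: a summable representation.* Extend $\Psi(\cdot,a)$ multilinearly to the real vector spaces with bases $I_m$. Give the $m$-th space a new basis $E_m$. It consists of $o_m$ and, for each stage $n$ acting on $m$, the vectors $n(f'-f)$ and $\epsilon_ne$, with $\epsilon_n>0$ chosen below. Put $\mu_a(b)=\Psi(b,a)$ for $b\in\prod_mE_m$.

Consider the tuples $b$ whose most recently created entry comes from stage $n$. There are finitely many. If that entry is $n(f'-f)$, then $\mu_a(b)=0$ by (12). Otherwise $\mu_a(b)$ is proportional to $\epsilon_n$. Choose the $\epsilon_n$ successively so that these tuples contribute at most $2^{-n}$ to $\sum_{a,b}|\mu_a(b)|$. The whole sum is then at most $3$.

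The coordinates of a symbol $z\in I_m$ in the basis $E_m$ form a finitely supported function $z(\cdot)$ on $E_m$. These functions span all finitely supported functions. At stage $n$ we have $\|f'(\cdot)-f(\cdot)\|_\infty=1/n$, so every symbol is a uniform limit of tails and also of heads. Therefore
$$\text{a summable function on }E_m\text{ orthogonal to all tails, or to all heads, is zero.}\tag{13}$$

*Step 3: the channels.* Let $\mathcal X_m$ be the one-point compactification of the discrete space $E_m\times\{\pm1\}$. For a pair $p$, write $z_p^0$ for its tail and $z_p^1$ for its head. Choose $c_p>0$ with $c_p\|z_p^a\|_\infty\le1$ for both $a$. Fix a law that gives every pair positive probability.

On input $(b,\sigma)$, channel $a\in\{0,1\}$ does each of the following with probability $1/2$.

- It outputs $b$ without the sign.
- It draws a pair $p$ and outputs $(p,\sigma\tau)$, where $\tau$ is a fresh sign with mean $c_pz_p^a(b)$.

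On input $\infty$, it outputs $\infty$ in the first case and uses a fair sign in the second. The output space is the disjoint union of the compactification of $E_m$ and the discrete set of signed pairs.

The kernel is continuous because each $z_p^a$ has finite support. It is also one-to-one. The first type of output determines the mass at $\infty$ and the part of the input measure that is even in $\sigma$. The second determines the odd part, by (13).

*Step 4: the environments.* Make the modalities outside $U$ constant. Choose a positive probability mass function $\nu$ on $\prod_mE_m$ with $3\nu\ge|\mu_a|$ for both $a$. In environment $a$, draw $b\sim\nu$ and independent fair signs $\sigma_m$, use channel $a$, and let
$$\mathbb E[y\mid b,\sigma]=\frac{\mu_a(b)}{3\nu(b)}\prod_m\sigma_m .$$
The observed readings have the same law in both environments, and their signs are independent fair coins. If any sign is missing or withheld, the label is a fair coin given the readings.

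Otherwise the pattern is some $s\in\mathcal S$, and each degraded modality shows a pair $p_m$. Summing over the hidden $b_m$ shows that the conditional mean of $y$ is a factor independent of $a$ times
$$\Psi\Big(\big(z_{p_m}^a\big)_{s_m=1},\ (b_m)_{s_m=0},\ a\Big).$$
Expand each visible $b_m$ in symbols. The corresponding terms for $a=0$ and $a=1$ are linked through $(s,1)\in\mathcal C$, so they are equal. Hence the observations have the same law.

Finally, take $f(x)=\prod_m\sigma_m\mathbf 1\{b_m=o_m\}$, with value $0$ if some coordinate is $\infty$. This function is continuous, and $\mathbb E[yf]=\mu_a(o)/3=\pm1/3$. The observation at the start of Appendix C completes the proof. ∎

## Appendix E: Proof of Theorem 5

**Upper bound.** Fix $U$ and let $\mathcal A=\{A\subset U:\rho^A>\Phi\}$. No certificate is supported on $\mathcal A$. By linear duality, there are numbers $\alpha_s$, $s\in\mathcal S_U$, with
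$$\sum_s\alpha_ss^A=\mathbf 1\{A=\emptyset\}\qquad\text{for all }A\in\mathcal A.$$
Only finitely many families $\mathcal A$ can arise, so $\|\alpha\|_1$ can be bounded independently of $\rho$.

Use (7) with $H_s=\alpha_sI$ and $f=g_U(\Theta^t;\cdot)$, and upload the sum over groups. We have
$$W^s=\sum_{A\subset U}s^A\prod_{m\in A}(W_m-I),\qquad\|W_m-I\|\le2\rho_m .$$
In $\sum_s\alpha_sW^s-I$ the terms with $A\in\mathcal A$ vanish, so its norm is at most $(\|\alpha\|_1+1)3^M\Phi$. The uploads therefore have norm $O(L)$ and conditional bias $O(L\Phi)$.

In the regret, the bias contributes $O(LRT\Phi)$. The centered errors have zero expected inner product with $\Theta^t$, and their sum has expected norm $O(L\sqrt T)$. Together with (1), this proves the upper bound.

**Lower bound.** Use uniform binary features and $f(x)=\prod_{m\in U}x^m$ in the loss of Appendix C. First give all clients the same sample in each round, with an independent fair label. The regret is then the expected absolute value of a sum of $T$ fair signs, which is at least $\sqrt{T/2}$.

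Now let $\Phi>0$, and let $U$ be a group with a certificate $p$ of weight $\Phi$. There are finitely many possible supports, so its coefficient norm $\|c\|_1$ can be bounded independently of $\rho$. Substituting $s_m=(1-(1-2\rho_m)^{s_m})/(2\rho_m)$ gives
$$p(s)=\sum_{A\subset U}w_A\prod_{m\in A}(1-2\rho_m)^{s_m},\qquad\sum_Aw_A=1,\qquad\|w\|_1\le\|c\|_1/\Phi .$$

Define two environments indexed by $\sigma=\pm1$. Independently for each client and round, draw $A$ with probability $|w_A|/\|w\|_1$, and set $y=\sigma\operatorname{sign}(w_A)f(x)$. When degraded, a sensor $m\in A$ flips its bit with probability $\rho_m$, and the other sensors are exact.

Under $s\in\mathcal S_U$, the mean of $y$ given the readings is $\sigma f(\tilde x)p(s)/\|w\|_1=0$. It is also zero if a modality in $U$ is missing. So the two environments are indistinguishable, while $\mathbb E[yf]=\sigma/\|w\|_1$.

Averaged over the sets $A$, one of the two regrets is at least $T\Phi/\|c\|_1$. The same bound therefore holds for some deterministic choice of the channel sequences. Taking the larger of the two lower bounds completes the proof. ∎

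## References

[1] H. Wang, W. Yang, X. Zhong, J. Zhou, F. Liu, and W. Zhang, "Mitigating modality quantity and quality imbalance in multimodal online federated learning," arXiv:2508.11159, 2025.

[2] H. Wang, X. Liu, X. Zhong, L. Chen, F. Liu, and W. Zhang, "Multimodal online federated learning with modality missing in Internet of Things," arXiv:2505.16138, 2025.

[3] S. Mai, S. Han, and H. Hu, "Addressing missing and noisy modalities in one solution: Unified modality-quality framework for low-quality multimodal data," arXiv:2603.02695, 2026.

[4] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *J. Mach. Learn. Res.*, 2018.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data," *IEEE Trans. Inf. Theory*, 2011.

[6] A. Sportisse, C. Boyer, A. Dieuleveut, and J. Josse, "Debiasing stochastic gradient descent to handle missing values," arXiv:2002.09338, 2020.

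[7] J. Ray Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady, "Assumption-lean logistic regression with missing covariates," arXiv:2610.07292, 2026.

[8] F. Genans and E. Scornet, "Increasing missingness to reduce bias: Richardson-SGD with missing data," arXiv:2605.19641, 2026.

[9] Y. Hu and S. M. Schennach, "Instrumental variable treatment of nonclassical measurement error models," *Econometrica*, 2008.

[10] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, 2009.

[11] T. Cai, T. T. Cai, and A. Zhang, "Structured matrix completion with applications to genomic data integration," *J. Amer. Statist. Assoc.*, 2016.

[12] G. Bravo-Hermsdorff, D. Watson, J. Yu, J. Zeitler, and R. Silva, "Intervention generalization: A view from factor graph models," *NeurIPS*, 2023.

[13] H. Chen, B. M. P. Jansen, and A. Pieterse, "Best-case and worst-case sparsifiability of Boolean CSPs," *Algorithmica*, 2020.

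[14] N. Alon and Z. Füredi, "Covering the cube by affine hyperplanes," *European J. Combin.*, 1993.

[15] H. Bang and J. M. Robins, "Doubly robust estimation in missing data and causal inference models," *Biometrics*, 2005.

[16] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[17] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," *COLT*, 2015.

[18] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[20] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[21] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
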